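# Minkowski Smoothers with Set-Valued Outcome Data: Exact Rates and a Critical Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how accurately a set-valued regression function can be estimated by a weighted Minkowski sum of the observed sets, when the weights may have any sign and may depend on all the data. The outcomes are uniformly bounded convex sets in $\mathbb R^d$, and the $m$ regressors have a density bounded away from zero and infinity on a cube. The errors are independent of the regressors, and the conditional support function has Hölder smoothness $\beta\ge2$. At an interior point, the best worst-case mean squared error of such estimators is shown to have exact order
$$n^{-2\beta/(2\beta+m)}+n^{-2/\gamma},\qquad \gamma=\frac{2(d-1)}{d+2}+\frac m2 .$$
With one regressor, the classical nonparametric rate is therefore attainable for every $\beta$ if and only if $d\le10$. For $d\ge2$, the second term is forced by a single random zonotope with a quadratic regression function, even if the weights are chosen with knowledge of that function. Boundary points and errors that depend on the regressors are also treated.

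Keywords: Minkowski average; minimax lower bound; random sets; saturation; zonoid.

## 1 Introduction

Outcomes are recorded as sets when a survey reports brackets, when an event is only known to fall between two inspections, and when the object under study is itself a shape. Convex sets can be added and rescaled, but in general they cannot be subtracted. This matters for nonparametric regression, where the usual way to exploit smoothness is to cancel bias with negative weights.

Li, Molchanov, Molinari, and Peng (2018) consider an i.i.d. sample $(\boldsymbol x_i,\boldsymbol Y_i)$, $i=1,\dots,n$, of regressors in $\mathbb R^m$ and random convex compact sets in $\mathbb R^d$. They estimate $M(x_0)=\mathbf E[\boldsymbol Y|\boldsymbol x=x_0]$ by
$$\hat{\boldsymbol M}(x_0)=\sum_{i=1}^n\ell_i\boldsymbol Y_i,\tag{1}$$
where the $\ell_i$ are local linear weights. For $m=1$ and every $d$, they obtain a mean squared error of order $n^{-4/5}$. They suggest that local polynomials of higher order can be used as well, provided that the negative weights are controlled. They also caution that a bias correction may leave the estimate empty.

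We ask how far estimators of the form (1) can be improved. We call (1) a *Minkowski smoother* if the weights are arbitrary real-valued measurable functions of the whole sample. This covers every polynomial order, cross-validated bandwidths, and weights learned from the outcomes, such as those of random forests. With nonnegative weights that sum to one, the estimate also keeps the structure of the data. For example, it is a zonotope if all the observations are zonotopes.

If the weights depend on the regressors alone, a classical argument shows that $n^{-4/5}$ cannot be improved. For general weights, the answer depends on the dimension of the outcome space, although the unrestricted minimax rate does not. Suppose that the outcomes are uniformly bounded, the design density is bounded away from zero and infinity, and the regression function has smoothness $\beta\ge2$. For one regressor, our results on the worst-case mean squared error are as follows.

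- If $d\le10$, a Minkowski smoother with nonnegative weights attains the classical rate $n^{-2\beta/(2\beta+1)}$ at interior points, for every $\beta$.
- If $d\ge11$, it does so for $\beta\le2(d+2)/(d-10)$. For larger $\beta$, the best rate of any Minkowski smoother is exactly $n^{-4(d+2)/(5d-2)}$. This exponent tends to $4/5$ as $d\to\infty$, so the exponent of Li et al. (2018) is the best one that holds in all dimensions.
- At an endpoint of the design interval and with $\beta=2$, the rate $n^{-4/5}$ is attainable by a Minkowski smoother if and only if $d\le10$.

With $m$ regressors and errors independent of them, the classical rate is attainable at interior points for every $\beta$ if and only if $m(d+2)\le12$. In all these cases the upper and lower bounds match up to constants, in both the $L_2$ and the Hausdorff distance.

**Related literature.** Beresteanu and Molinari (2008) use Minkowski averages for inference on best linear predictors with interval outcomes. The closest work is Li et al. (2018), who give the mean squared error and limit law of their smoother but no lower bound for other weights. With nonnegative weights summing to one, (1) is a weighted Fréchet mean. Fréchet means with signed weights, as in Petersen and Müller (2019), involve a projection and generally are not of the form (1). Our lower bounds for Minkowski smoothers do not apply to them. The saturation of positive linear operators goes back to Korovkin (1960), and Vitale (1979) studies such operators for set-valued functions. That theory does not cover weights that depend on the outcomes.

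The dependence on $d$ comes from the approximation of zonoids by sums of $N$ segments, for which the optimal error is $N^{-(d+2)/(2d-2)}$. The lower bound is due to Bourgain et al. (1989), and the matching upper bounds to Matoušek (1996) and Siegel (2023). We borrow the harmonic analysis of the first paper and the chaining scheme of the second. In our problem the summands are arbitrary convex bodies, they are sampled rather than chosen, and their expectation varies with the regressor.

Our upper bound is also related to work on whether a mean is close to the convex hull of a sample. Hayakawa et al. (2023) treat finite dimensions, and Hayakawa (2026) derives Hilbert space bounds from tails of the spectrum. Neumayer et al. (2026) obtain sharper Hilbert space bounds by drawing the sample from a tailored density, with logarithmic oversampling. Here the sampling distribution cannot be chosen and the norm is the uniform one.

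**Structure of the paper.** Section 2 gives the notation and assumptions. Section 3 presents the lower bounds, and Section 4 constructs a smoother that matches them. Section 5 allows the errors to depend on the regressors, and Section 6 concludes. The main proofs are in Appendix A. Appendix B proves two lemmas on support functions, and Appendix C states the classical facts that we use.

## 2 Notation and preliminaries

A convex body is a non-empty compact convex set, and $B$ is the unit ball in $\mathbb R^d$. The support function of a convex body $A$ is $s(A,v)=\max_{y\in A}v^\top y$, and $s_A$ is its restriction to the unit sphere $\mathbb S^{d-1}$. For $\ell\in\mathbb R$, let $\ell A=\{\ell y:y\in A\}$, so that a negative weight reflects the set. We use the distances
$$L(A_1,A_2)=\|s_{A_1}-s_{A_2}\|_2,\qquad H(A_1,A_2)=\|s_{A_1}-s_{A_2}\|_\infty .$$
Integrals over the sphere refer to the uniform probability measure, so $L\le H$. The conditional expectation $M(x)$ is the convex body with $s(M(x),v)=\mathbf E[s(\boldsymbol Y,v)|\boldsymbol x=x]$; see Molchanov (2017). The error is the random function $\varepsilon=s_{\boldsymbol Y}-s_{M(\boldsymbol x)}$.

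Fix constants $0<f_{\min}\le1\le f_{\max}$, $\beta\ge2$ and $\Lambda>0$. Let $p=\lceil\beta\rceil-1$.

**Assumption A** (Density). *The regressor takes values in $I=[0,1]^m$ and has a density $f$ with $f_{\min}\le f\le f_{\max}$.*

**Assumption B** (Observed responses). *(i) $\boldsymbol Y$ is a random convex body contained in $B$. (ii) The error $\varepsilon$ is independent of $\boldsymbol x$.*

**Assumption C** (Theoretical response function). *For each $v\in\mathbb S^{d-1}$, the partial derivatives of $x\mapsto s(M(x),v)$ of orders $1,\dots,p$ are bounded by $\Lambda$ on $I$. Those of order $p$ are Hölder with exponent $\beta-p$ and constant $\Lambda$.*

Assumption B(ii) is the error structure of Li et al. (2018). Assumption B(i) is stronger than their condition, which permits an unbounded random translation. We write $\mathcal P$ for the family of laws of $(\boldsymbol x,\boldsymbol Y)$ that satisfy Assumptions A, B and C.

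Fix $x_0\in I$. Let $J=\{j:x_{0j}\in\{0,1\}\}$, which is empty at an interior point, and put
$$q=\frac{2(d-1)}{d+2},\qquad \kappa=\frac{m+|J|}2,\qquad\gamma=q+\kappa .$$
The letters $c,C$ denote positive constants that may change from line to line. They may depend on $d,m,x_0$, the constants in the assumptions and any fixed exponent, but not on $n$ or on the law within the model.

Proximity to $x_0$ is measured by
$$\tau(x)=\frac1{2m}\Big(\|x-x_0\|^2+\sum_{j\in J}|x_j-x_{0j}|\Big)\in[0,1].$$
On $I$, this function is a linear combination of $1,x_1,\dots,x_m,\|x\|^2$. An *orthant* is a set $O=\{x\in I:\sigma_j(x_j-x_{0j})\ge0\text{ for }j\notin J\}$ with signs $\sigma_j=\pm1$. Compare $\{\tau\le t\}$ with boxes whose sides have order $t$ for $j\in J$ and order $\sqrt t$ otherwise. This gives, for every orthant and $0<t\le2$,
$$ct^\kappa\le\mathbf P(\boldsymbol x\in O,\ \tau(\boldsymbol x)\le t)\le\mathbf P(\tau(\boldsymbol x)\le t)\le Ct^\kappa .\tag{2}$$
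The upper constant does not depend on $x_0$.

## 3 Lower bounds for Minkowski smoothers

As a benchmark, we first record the statistical form of Korovkin's saturation argument.

**Proposition 3.1.** *If the weights in (1) depend only on $\boldsymbol x_1,\dots,\boldsymbol x_n$, then*
$$\sup_{\mathcal P}\mathbf EL(\hat{\boldsymbol M}(x_0),M(x_0))^2\ge cn^{-2/(2+\kappa)} .$$

*Proof.* See Appendix A. □

For $m=1$, the bound is $n^{-4/5}$ in the interior and $n^{-2/3}$ at an endpoint. In particular, raising the polynomial order cannot improve the rate of Li et al. (2018) with a deterministic bandwidth.

The proposition rests on the variance of a weighted sum, and weights that see the outcomes can cancel the noise. The next example limits how much of it they can cancel. Let $d\ge2$, and let $S(u)$ be the segment with endpoints $\pm u$. Let $\boldsymbol u$ be independent of $\boldsymbol x$ and uniform on the cap $U=\{u\in\mathbb S^{d-1}:u_1\ge1/2\}$. Fix pairwise non-parallel unit vectors $e_0,\dots,e_{m+1}$ outside $U\cup(-U)$, and define
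$$\boldsymbol Y=\lambda\big(S(\boldsymbol u)+Z(\boldsymbol x)\big),\qquad Z(x)=S(e_0)+\sum_{j=1}^mx_jS(e_j)+\|x\|^2S(e_{m+1}).\tag{3}$$
The function $s(M(x),v)$ is quadratic in $x$, and the error depends only on $\boldsymbol u$. Hence, for any density satisfying Assumption A and a small fixed $\lambda>0$, this law belongs to $\mathcal P$ for every $\beta\ge2$.

**Theorem 3.2.** *Let $d\ge2$, let Assumption A hold, and let $\boldsymbol Y$ be given by (3). There are $c,C>0$ such that, for all sufficiently large $n$ and every $x_0\in I$, with probability at least $1-Cn^{-q/\gamma}$,*
$$\inf_{y\in\mathbb R^d,\ \ell\in\mathbb R^n}L\Big(y+\sum_{i=1}^n\ell_i\boldsymbol Y_i,\ M(x_0)\Big)\ge cn^{-1/\gamma}.$$

*Proof.* See Appendix A. □

The theorem concerns one fixed distribution and all choices of weights at once. Its constants do not depend on $x_0$, so it also bounds the integrated mean squared error from below, with $\gamma=q+m/2$.

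## 4 Optimal rates for Minkowski smoothers

We now show that no other law in $\mathcal P$ leads to a worse order. Let $\Sigma_n$ be the simplex of nonnegative weights that sum to one, and put
$$D_n=\min_{w\in\Sigma_n}H\Big(\sum_{i=1}^nw_i\boldsymbol Y_i,\ M(x_0)\Big).$$

**Proposition 4.1.** *Let Assumptions A, B(i) and C hold, and fix $\rho\ge q$. Suppose that either*

*(a) Assumption B(ii) holds and $\rho+\kappa>1$, or*

*(b) $\rho>1$.*

*Then $\mathbf P(D_n>t)\le C\exp(-cnt^{\rho+\kappa})$ for all $t>0$. In particular, $\mathbf ED_n^2\le Cn^{-2/(\rho+\kappa)}$.*

*Proof.* See Appendix A. □

The exponent can be read as follows. Reweighting the $nh^m$ sets in a window of width $h$ around an interior point leaves the zonoid error $(nh^m)^{-1/q}$, while the curvature of $M$ costs $h^2$. The two balance at $n^{-1/\gamma}$.

To obtain feasible weights, we first smooth the support functions. Let $h=n^{-1/(2\beta+m)}$ and $\boldsymbol z_i=(\boldsymbol x_i-x_0)/h$. Let $K$ be the indicator of $[-1,1]^m$, and let $\psi$ be the vector of monomials of degree at most $p$. Put
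$$\mathcal B=\frac1{nh^m}\sum_{i=1}^n\psi(\boldsymbol z_i)\psi(\boldsymbol z_i)^\top K(\boldsymbol z_i),\qquad \omega_i=\frac{\psi(0)^\top\mathcal B^{-1}\psi(\boldsymbol z_i)K(\boldsymbol z_i)}{nh^m},$$
with $\omega_i=0$ if $\mathcal B$ is singular. The function $\tilde s=\sum_i\omega_is_{\boldsymbol Y_i}$ need not be a support function. We use it only to choose the weights:
$$\hat w\in\operatorname*{arg\,min}_{w\in\Sigma_n}\Big\|\sum_{i=1}^nw_is_{\boldsymbol Y_i}-\tilde s\Big\|_\infty,\qquad \hat{\boldsymbol M}^*(x_0)=\sum_{i=1}^n\hat w_i\boldsymbol Y_i .\tag{4}$$
This is a convex program, and we take its solution of least Euclidean norm.

**Theorem 4.2.** *Let $d,m\ge1$, $\beta\ge2$ and $x_0\in I$. As $n\to\infty$,*
$$\inf_{\hat{\boldsymbol M}}\ \sup_{\mathcal P}\ \mathbf EL(\hat{\boldsymbol M}(x_0),M(x_0))^2\asymp n^{-2\beta/(2\beta+m)}+n^{-2/\gamma},\tag{5}$$
*where the infimum is over all Minkowski smoothers. The same holds with $H$ in place of $L$, and (4) attains the rate for both distances. If the infimum is taken over all estimators with values in the convex bodies, the order is $n^{-2\beta/(2\beta+m)}$.*

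*Proof.* See Appendix A. □

The last assertion is the classical rate of Stone (1980), included for comparison. Note also that negative weights do not improve the order in (5). Since $2-q=6/(d+2)$, comparing the two terms gives the following criterion.

**Corollary 4.3.** *Minkowski smoothers attain the unrestricted minimax rate over $\mathcal P$ if and only if*
$$\frac{m+|J|}2-\frac6{d+2}\le\frac m\beta .$$
*At an interior point, this holds for every $\beta\ge2$ if $m(d+2)\le12$. Otherwise it holds exactly when*
$$\beta\le\beta^*=\frac{2m(d+2)}{m(d+2)-12}.$$
*At an endpoint with $m=1$ and $\beta=2$, it holds exactly when $d\le10$.*

Table 1: Largest smoothness for which Minkowski smoothers are rate optimal over $\mathcal P$ at an interior point.

| | $d=1$ | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d=10$ | $d=11$ | $d\to\infty$ |
|---|---|---|---|---|---|---|---|---|
| $m=1$ | ∞ | ∞ | ∞ | ∞ | ∞ | ∞ | 26 | 2 |
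| $m=2$ | ∞ | ∞ | ∞ | ∞ | 14 | 4 | 26/7 | 2 |
| $m=3$ | ∞ | ∞ | 10 | 6 | 14/3 | 3 | 26/9 | 2 |
| $m=4$ | ∞ | 8 | 5 | 4 | 7/2 | 8/3 | 13/5 | 2 |

## 5 Errors that depend on the regressors

The variability of a random set often changes with the regressor. Let $\mathcal P'$ be the larger model obtained by dropping Assumption B(ii). Let $R_n'$ be the left-hand side of (5) with $\mathcal P'$ in place of $\mathcal P$, for either distance.

**Theorem 5.1.** *If $d\ge5$ or $\kappa\le1$, then $R_n'$ has the order given in (5). If $d\le4$ and $\kappa>1$, then for each $\delta>0$ and all sufficiently large $n$,*
$$c\big(n^{-2\beta/(2\beta+m)}+n^{-2/(1+\kappa)}\big)\le R_n'\le C_\delta\big(n^{-2\beta/(2\beta+m)}+n^{-2/(1+\kappa+\delta)}\big).$$
*The upper bounds are attained by (4).*

*Proof.* See Appendix A. □

Thus dependence replaces $q$ by $\max(q,1)$ in the exponent. Since $\kappa\le1$ whenever $m=1$, all the conclusions for one regressor hold without Assumption B(ii).

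## 6 Conclusions

For bounded convex outcomes with independent errors, this paper has found the exact minimax order of weighted Minkowski sums. Weights that depend on the outcomes can overcome second-order saturation, by an amount that the zonoid approximation exponent determines. With one regressor, they remove saturation at interior points entirely in dimensions up to ten, and in no higher dimension. When the errors depend on the regressors, $d\le4$ and $\kappa>1$, we have determined the exponent but have not excluded subpolynomial factors. Adaptation to an unknown $\beta$ has not been addressed.

## A Proofs of Main Results

Several examples below are intervals. They apply in every dimension, because placing all intervals on a coordinate axis of $\mathbb R^d$ commutes with (1) and multiplies $L$ by $d^{-1/2}$. In these examples $\boldsymbol x$ is uniform on $I$, and $\lambda>0$ is a constant small enough for Assumptions B(i) and C to hold.

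*Proof of Proposition 3.1.* Let $\xi$ be a symmetric random sign independent of $\boldsymbol x$. Take $\boldsymbol Y=\lambda[\xi-r(\boldsymbol x),\xi+r(\boldsymbol x)]$, with either $r=1$ or $r=1+\tau$. In both cases $M(x_0)=\lambda[-1,1]$. The estimate has midpoint $\lambda\sum\ell_i\xi_i$ and half-width $\lambda\sum|\ell_i|r(\boldsymbol x_i)$.

Put $T_0=\sum|\ell_i|$ and $T_1=\sum|\ell_i|\tau(\boldsymbol x_i)$. Given the design, the two risks add up to
$$\lambda^2\big(2\|\ell\|^2+(T_0-1)^2+(T_0-1+T_1)^2\big)\ge\lambda^2\max\big\{\|\ell\|^2,(T_0-1)^2,T_1^2/2\big\}.$$
Let $t=n^{-1/(2+\kappa)}$. By (2) and Markov's inequality, with probability at least $1/2$ at most $Ct^{-2}$ indices have $\tau(\boldsymbol x_i)<t$. On this event $T_0\le(C\|\ell\|+T_1)/t$. Hence either $T_0\le1/2$ or $\|\ell\|+T_1\ge ct$, and the maximum above is at least $ct^2$. □

*Proof of Theorem 3.2.* We construct a linear functional that is nonpositive on every observation and positive on $M(x_0)$. It is built from bumps on empty cells, a standard device in numerical integration (see Novak, 1988).

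Put $t=n^{-1/\gamma}$ and $N=\#\{i:\tau(\boldsymbol x_i)<t\}$. By (2), $N$ is binomial with mean at most $C_1nt^\kappa=C_1t^{-q}$. Chebyshev's inequality gives $N\le2C_1t^{-q}$ with probability at least $1-t^q/C_1$. Fix a sample in this event.

For small $\delta$, the cap $U$ contains at least $c_1\delta^{-(d-1)}$ disjoint caps of the form $\{u\in\mathbb S^{d-1}:\|u-a_j\|\le\delta\}$. Take $\delta=c_2t^{2/(d+2)}$, where $c_2$ is so small that
$$c_1\delta^{-(d-1)}=c_1c_2^{-(d-1)}t^{-q}\ge4C_1t^{-q}.$$
Call a cap empty if it contains no $\boldsymbol u_i$ with $\tau(\boldsymbol x_i)<t$. At least half of the caps are empty. Fix a smooth $\chi:\mathbb R^d\to[0,1]$ that equals one on $\frac12B$ and is supported in the interior of $B$. Define
$$F(u)=\sum_{j\text{ empty}}\Big[\chi\Big(\frac{u-a_j}\delta\Big)+\chi\Big(\frac{-u-a_j}\delta\Big)\Big],\qquad u\in\mathbb S^{d-1}.$$
This function is even, takes values in $[0,1]$, and vanishes at every $e_k$. It also vanishes at $\boldsymbol u_i$ whenever $\tau(\boldsymbol x_i)<t$. Its average $\bar F$ over $U$ is at least $c$, since each empty cap contributes at least $c\delta^{d-1}$.

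The bumps have disjoint supports, so $\|\Delta^dF\|_\infty\le C\delta^{-2d}$, where $\Delta$ is the spherical Laplacian. By (11) in Appendix C, $F$ is the cosine transform of a function $\varphi_F$ with
$$\|\varphi_F\|_2\le C\delta^{-(d+2)/2}\le C/t .$$

Next, write $\tau(x)=b_0+\sum_{j=1}^mb_jx_j+b_{m+1}\|x\|^2$ on $I$. The coefficients are bounded uniformly in $x_0$. Fix smooth even functions $G_k$ that vanish on $U$ and satisfy $G_k(e_l)=\mathbf 1\{k=l\}$. Then $G=\sum_kb_kG_k$ is the cosine transform of a function $\varphi_G$ with $\|\varphi_G\|_2\le C$. Put
$$\Phi(A)=\int_{\mathbb S^{d-1}}s(A,v)\big(t\varphi_F(v)-\varphi_G(v)\big)\,dv .$$
The functional $\Phi$ is Minkowski additive and positively homogeneous, and $|\Phi(A_1)-\Phi(A_2)|\le CL(A_1,A_2)$. It is translation invariant, because $\varphi_F$ and $\varphi_G$ are even.

Since $s(S(u),v)=|u^\top v|$, we have $\Phi(S(u))=tF(u)-G(u)$, and hence $\Phi(Z(x))=-\tau(x)$. Therefore
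$$\Phi(\boldsymbol Y_i)=\lambda\big(tF(\boldsymbol u_i)-\tau(\boldsymbol x_i)\big)\le0,\qquad i=1,\dots,n.$$
Indeed, either $\tau(\boldsymbol x_i)\ge t$ or $F(\boldsymbol u_i)=0$. Each $\boldsymbol Y_i$ is symmetric about the origin, so $\ell_i\boldsymbol Y_i=|\ell_i|\boldsymbol Y_i$. Thus $\Phi(y+\sum\ell_i\boldsymbol Y_i)\le0$ for all $y$ and $\ell$. On the other hand, Fubini's theorem and $\tau(x_0)=0$ give $\Phi(M(x_0))=\lambda t\bar F\ge ct$. The Lipschitz bound on $\Phi$ completes the proof. □

*Proof of Proposition 4.1.* Let $\mathcal F$ be the unit ball of the dual of $C(\mathbb S^{d-1})$.

*Step 1: the trend.* Let $g_j(v)$ be the derivative of $s(M(x),v)$ in $x_j$ at $x_0$. Assumption C gives
$$\Big\|s_{M(x)}-s_{M(x_0)}-\sum_j(x_j-x_{0j})g_j\Big\|_\infty\le C\|x-x_0\|^2 .$$
Each $g_j$ is a uniform limit of difference quotients, so it is continuous, and $\|g_j\|_\infty\le\Lambda$. Given $\phi\in\mathcal F$, choose an orthant $O(\phi)$ whose signs satisfy $\sigma_j\phi(g_j)\ge0$ for $j\notin J$. Then, for a constant $C_0\ge1$,
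$$\phi\big(s_{M(x)}-s_{M(x_0)}\big)\ge-C_0\tau(x),\qquad x\in O(\phi).\tag{6}$$

*Step 2: an event of high probability.* Fix $\theta>1$ with $\theta<\rho+\kappa$ in case (a) and $\theta<\rho$ in case (b). For $t>0$ and $j\ge0$, put
$$t_j=2^jt,\qquad\eta_j=2^{-\theta j},\qquad\Theta=3+4\sum_{j\ge0}2^j\eta_j,\qquad z=nt^{\rho+\kappa}.$$
It suffices to prove that $\mathbf P(D_n>\Theta t)\le Ce^{-cz}$. We may assume that $z$ exceeds a large constant. Since $D_n\le2$, we may also assume that $\Theta t<2$.

For each orthant $O$ and each $j$ with $t_j\le2$, define
$$W_{O,j}=\begin{cases}\{x\in O:C_0\tau(x)\le t_j\}&\text{in case (a)},\\ \{x\in O:C_0\tau(x)\le t\}&\text{in case (b)}.\end{cases}$$
In both cases, the law of $\varepsilon$ given $\boldsymbol x\in W_{O,j}$ has mean zero and does not depend on $j$. Call it $Q_O$. Given the set of indices with $\boldsymbol x_i\in W_{O,j}$, the corresponding errors are i.i.d. with law $Q_O$.

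The number $N_{O,j}$ of these indices is binomial. By (2), its mean $\mu_{O,j}$ satisfies
$$\mu_{O,j}\,\eta_j\ge cz\,2^{\alpha j}\,t_j^{-\rho},$$
where $\alpha=\rho+\kappa-\theta>0$ in case (a) and $\alpha=\rho-\theta>0$ in case (b). As $t_j\le2$ and $\rho\ge q\ge0$, we have $t_j^{-\rho}\ge ct_j^{-q}$ and $t_j^{-\rho}\ge c$. For large $z$, the hypothesis of Lemma B.2 therefore holds with parameters $t_j$ and $\eta_j$ whenever $N_{O,j}\ge\mu_{O,j}/2$.

Apply that lemma with $r=t_j-\Theta t$, and use the Chernoff bound for $N_{O,j}$. The total probability of the exceptional events is at most
$$\sum_{O,j}\big(e^{-\mu_{O,j}/8}+2e^{-\mu_{O,j}\eta_j/10}\big)\le C\sum_{j\ge0}e^{-cz2^{\alpha j}}\le Ce^{-cz}.$$
Outside these events, the following holds for all $O$, all $j$ with $t_j\le2$, and all $\phi\in\mathcal F$:
$$\phi(\varepsilon_i)+\Theta t\le t_j\ \text{ whenever }\boldsymbol x_i\in W_{O,j}\quad\Longrightarrow\quad Q_O\big(\phi(\varepsilon)+\Theta t\ge2t_j\big)<\eta_j .\tag{7}$$

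*Step 3: separation.* Suppose that (7) holds and $D_n>\Theta t$. By the Hahn–Banach theorem, some $\phi\in\mathcal F$ satisfies $\phi(s_{\boldsymbol Y_i})\le\phi(s_{M(x_0)})-\Theta t$ for all $i$. Let $O=O(\phi)$. By (6), $\phi(\varepsilon_i)+\Theta t\le C_0\tau(\boldsymbol x_i)$ whenever $\boldsymbol x_i\in O$. The premise of (7) thus holds for every $j$.

Under $Q_O$, the variable $\phi(\varepsilon)+\Theta t$ has mean $\Theta t$ and is smaller than $4$. Whenever it is at least $2t$, it lies in $[2t_j,4t_j)$ for some $j$ with $t_j\le2$. Hence
$$\Theta t\le2t+\sum_{j\ge0}4t_j\eta_j=(\Theta-1)t,$$
a contradiction. This proves the tail bound, and integrating it gives the moment bound. □

*Proof of Theorem 4.2.* Since $L\le H$, it suffices to prove the upper bounds for $H$ and the lower bounds for $L$.

*Upper bounds.* We first bound the error of $\tilde s$, without using Assumption B(ii). For large $n$, the set $[-1,1]^m\cap h^{-1}(I-x_0)$ is a fixed box with non-empty interior. The smallest eigenvalue of $\mathbf E\mathcal B$ is therefore at least a constant $2c_0>0$. Each entry of $\mathcal B$ has variance at most $C/(nh^m)$. If $\mathcal G$ is the event that the smallest eigenvalue of $\mathcal B$ is at least $c_0$, then $\mathbf P(\mathcal G^c)\le C/(nh^m)$.

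On $\mathcal G$, the weights $\omega_i$ reproduce polynomials of degree at most $p$, and $|\omega_i|\le CK(\boldsymbol z_i)/(nh^m)$. Put $N=\sum_iK(\boldsymbol z_i)$. Taylor's theorem gives
$$\Big\|\sum_i\omega_is_{M(\boldsymbol x_i)}-s_{M(x_0)}\Big\|_\infty\le Ch^\beta\frac N{nh^m}.$$
By (12), applied conditionally on the design, the second moment of $\|\sum\omega_i\varepsilon_i\|_\infty$ is at most $CN/(nh^m)^2$. As $N$ is binomial with mean of order $nh^m$,
$$\mathbf E\big[\|\tilde s-s_{M(x_0)}\|_\infty^2\mathbf 1_{\mathcal G}\big]\le C\Big(h^{2\beta}+\frac1{nh^m}\Big)\le Cn^{-2\beta/(2\beta+m)}.$$

The definition (4) and the triangle inequality yield
$$H(\hat{\boldsymbol M}^*(x_0),M(x_0))\le2\|\tilde s-s_{M(x_0)}\|_\infty+D_n.$$
The left-hand side never exceeds $2$, so
$$\mathbf EH(\hat{\boldsymbol M}^*(x_0),M(x_0))^2\le Cn^{-2\beta/(2\beta+m)}+2\mathbf ED_n^2 .\tag{8}$$
Proposition 4.1(a) with $\rho=\max(q,2-\kappa)$ gives $\mathbf ED_n^2\le C(n^{-2/\gamma}+n^{-1})$. This proves the upper bound in (5).

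For unrestricted estimators, replace the minimum in (4) by a minimum over a finite $n^{-1}$-net, in the metric $H$, of the convex bodies in $B$. Then (8) holds with $n^{-1}$ in place of $D_n$.

*The first lower bound.* Let $\xi$ be independent of $\boldsymbol x$, with density $2\cos^2(\pi z)$ on $[-1/2,1/2]$. Consider the singleton $\boldsymbol Y=\{g(\boldsymbol x)+\xi\}$ on a coordinate axis. Take either $g=0$ or $g(x)=\lambda h^\beta\chi((x-x_0)/h)$, where $\chi$ is a smooth compactly supported function on $\mathbb R^m$ with $\chi(0)=1$. Both laws belong to $\mathcal P$.

The square root of the density of $\xi$ is Lipschitz and compactly supported. The squared Hellinger distance between the two samples is thus at most $C\lambda^2nh^{2\beta+m}=C\lambda^2$, which is below one for small $\lambda$. The two targets are at distance $\lambda d^{-1/2}h^\beta$. The two-point bound in Appendix C gives a worst-case risk of at least $ch^{2\beta}$ for every estimator.

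*The second lower bound.* For $d\ge2$, this is Theorem 3.2. For $d=1$ we have $\gamma=\kappa$. Take $\boldsymbol Y=\lambda[-\tau(\boldsymbol x),1]$ and $t=cn^{-1/\kappa}\le1$. If $c$ is small, (2) shows that $\min_i\tau(\boldsymbol x_i)\ge t$ with probability at least $1/2$. On this event, the functional $\Phi(A)=ts(A,1)-s(A,-1)$ is nonpositive on each $\boldsymbol Y_i$ and each $-\boldsymbol Y_i$, and hence on every sum (1). It is $2$-Lipschitz for $L$, and $\Phi(M(x_0))=\lambda t$. The loss is therefore at least $\lambda t/2$. □

*Proof of Theorem 5.1.* The bound (8) holds on $\mathcal P'$. Apply Proposition 4.1(b) with

- $\rho=q$ if $d\ge5$, where $q>1$;
- $\rho=1+m/\beta$ if $d\le4$ and $\kappa\le1$, where $\rho+\kappa\le2+m/\beta$;
- $\rho=1+\delta$ in the remaining case.

This gives all the upper bounds. The lower bound in (5) persists because $\mathcal P\subset\mathcal P'$.

It remains to prove the lower bound $cn^{-2/(1+\kappa)}$. Put $t=cn^{-1/(1+\kappa)}\le1$ and $\mu(x)=1-t+\tau(x)\in[0,2]$. Given $\boldsymbol x=x$, let $\xi$ be Bernoulli with mean $\mu(x)$ if $\mu(x)<1$, and let $\xi=\mu(x)$ otherwise. Take $\boldsymbol Y=\lambda[-\xi,2]$. Then $M(x)=\lambda[-\mu(x),2]$, so the law belongs to $\mathcal P'$.

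By (2), $\mathbf P(\xi<1)\le Ct^{1+\kappa}\le1/(2n)$ if $c$ is small. With probability at least $1/2$, all $\xi_i$ therefore lie in $[1,2]$. On this event, $\Phi(A)=s(A,1)/2-s(A,-1)$ is nonpositive on all the sets $\pm\boldsymbol Y_i$, while $\Phi(M(x_0))=\lambda t$. The conclusion follows as in the preceding proof. □

## B Two lemmas on support functions

Let $\mathcal D$ be the set of functions $s_A-s_{A'}$ with convex bodies $A,A'\subset B$. It is compact in $C(\mathbb S^{d-1})$ and contains all the errors. Constants in this appendix depend only on $d$.

The first lemma says that any $k$ elements of $\mathcal D$ are nearly linearly dependent. Its proof adapts the chaining of Matoušek (1996) from segments to general bodies, using the nets of Dudley (1974) and Bronshtein and Ivanov (1975). Šidák's inequality is used as in vector balancing (Giannopoulos, 1997).

**Lemma B.1.** *Let $d\ge2$. For any $g_1,\dots,g_k\in\mathcal D$, there is a nonzero $a\in\mathbb R^k$ such that*
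$$\Big\|\sum_{j=1}^ka_jg_j\Big\|_\infty\le Ck^{-1/q}\|a\|_1 .$$

*Proof.* Consider first a single family of convex bodies $A_1,\dots,A_k\subset B$, and let $\bar A=k^{-1}\sum A_j$. For each unit vector $v$, choose $y_j(v)\in A_j$ with $v^\top y_j(v)=s(A_j,v)$. Put $\bar y(v)=k^{-1}\sum y_j(v)$ and $z(v)=\bar y(v)+v$. The point $z(v)$ is at distance one from $\bar A$. Since $(v-u)^\top(\bar y(v)-\bar y(u))\ge0$,
$$\|z(v)-z(u)\|^2\ge\|v-u\|^2+\|\bar y(v)-\bar y(u)\|^2 .\tag{9}$$

For $l\ge0$, let $V_l$ be a maximal set of directions whose images under $z$ are more than $2^{-l}$ apart. The balls of radius $2^{-l-1}$ about these images are disjoint. They lie in the shell of points whose distance from $\bar A$ is within $2^{-l-1}$ of one. By Steiner's formula and $\bar A\subset B$, this shell has volume at most $C2^{-l}$. Hence $|V_l|\le C2^{l(d-1)}$. For each $v$, choose $v_l\in V_l$ with $\|z(v)-z(v_l)\|\le2^{-l}$.

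Define vectors in $\mathbb R^k$ by
$$\pi(v)=\big(s(A_j,v)\big)_j,\qquad \pi_l(v)=\big(v^\top y_j(v_l)\big)_j,\qquad\pi_{-1}(v)=0.$$
The coordinates $r_j$ of $\pi(v)-\pi_l(v)$ satisfy
$$0\le r_j=v^\top\big(y_j(v)-y_j(v_l)\big)\le(v-v_l)^\top\big(y_j(v)-y_j(v_l)\big).$$
By (9), $\max_jr_j\le2\cdot2^{-l}$ and $\sum_jr_j\le k4^{-l}$. Consequently $\|\pi(v)-\pi_l(v)\|^2\le2k8^{-l}$. It follows that $\pi(v)=\sum_{l\ge0}(\pi_l(v)-\pi_{l-1}(v))$, where the $l$th increment has norm at most $C\sqrt k\,2^{-3l/2}$.

For fixed $v_l$, the vector $\pi_l(v)$ is linear in $v$. The $l$th increment therefore lies in a subspace of dimension at most $2d$, determined by $(v_l,v_{l-1})$, or by $v_0$ if $l=0$. Since $\|z(v_l)-z(v_{l-1})\|\le3\cdot2^{-l}$, each $v_l$ is paired with at most $C$ elements of $V_{l-1}$. Let $\mathcal E_l$ be the union of orthonormal bases of these subspaces, so that $|\mathcal E_l|\le C2^{l(d-1)}$.

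Now write $g_j=s_{A_j}-s_{A_j'}$. Carry out the construction for both families, and merge the two sets $\mathcal E_l$ at each level. For every $a\in\mathbb R^k$,
$$\Big\|\sum_ja_jg_j\Big\|_\infty\le C\sqrt k\sum_{l\ge0}2^{-3l/2}\max_{e\in\mathcal E_l}|a^\top e| .\tag{10}$$

Choose $l_0$ with $2^{l_0(d-1)}\le k<2^{(l_0+1)(d-1)}$. Put $b_l=4^{l-l_0}$ for $l\le l_0$ and $b_l=2^{l-l_0}$ for $l>l_0$. For a standard normal variable $\zeta$, the quantity $-\log\mathbf P(|\zeta|\le b)$ is at most $C\log(e/b)$ if $b\le1$, and at most $Ce^{-b^2/2}$ if $b\ge1$. Let $a$ be standard Gaussian in $\mathbb R^k$. By Šidák's inequality, the event that $|a^\top e|\le b_l$ for all $l$ and all $e\in\mathcal E_l$ has probability at least
$$\exp\Big(-Ck\Big[\sum_{i\ge0}(1+i)2^{-i(d-1)}+\sum_{i\ge1}2^{i(d-1)}e^{-4^i/2}\Big]\Big)\ge e^{-C_1k}.$$
The Gaussian density is at most one, so $\mathbf P(\|a\|_1\le ck)\le(2ck)^k/k!\le(2ec)^k$. This is below $e^{-C_1k}$ for small $c$. Some $a$ thus satisfies all the constraints and has $\|a\|_1>ck$. For this $a$, the right-hand side of (10) is at most
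$$C\sqrt k\sum_{l\ge0}2^{-3l/2}b_l\le C\sqrt k\,2^{-3l_0/2}\le Ck^{\frac12-\frac3{2(d-1)}}=Ck^{1-1/q}.\qquad\square$$

The second lemma turns this into a one-sided sampling bound. It combines the double sampling of Vapnik and Chervonenkis (1971) with the halving argument of Alon et al. (2021) for partial labellings. The logarithm in its hypothesis involves $\eta$ but not $N$, which is why no logarithm appears in (5). As before, $\mathcal F$ is the unit ball of the dual of $C(\mathbb S^{d-1})$.

**Lemma B.2.** *For each $d\ge1$ there is a constant $C_*$ with the following property. Let $\varepsilon_1,\dots,\varepsilon_N$ be i.i.d. with law $Q$ on $\mathcal D$. Let $r\in\mathbb R$, $t\in(0,2]$ and $\eta\in(0,1]$, and suppose that*
$$N\eta\ge C_*t^{-q}\log^2(e/\eta).$$
*Then, with probability at least $1-2e^{-N\eta/5}$, every $\phi\in\mathcal F$ with $\max_i\phi(\varepsilon_i)\le r$ satisfies $Q(\phi(\varepsilon)\ge r+t)<\eta$.*

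*Proof.* Let $\mathcal A$ be the event that the conclusion fails. Draw an independent second sample of size $N$. Let $\mathcal A'$ be the event that some $\phi\in\mathcal F$ is at most $r$ on the whole first sample, and at least $r+t$ on $N\eta/2$ or more points of the second. Both events are measurable, being projections of compact sets when $\mathcal F$ has the weak* topology. For large $C_*$ we have $N\eta\ge8$, and Chebyshev's inequality then gives $\mathbf P(\mathcal A)\le2\mathbf P(\mathcal A')$.

Fix the $2N$ points $g_1,\dots,g_{2N}$. Each $\phi$ defines a partial labelling of the indices: $i$ has label $0$ if $\phi(g_i)\le r$, label $1$ if $\phi(g_i)\ge r+t$, and no label otherwise. A family of partial labellings *shatters* a set of indices if it realizes every pattern of zeros and ones on that set.

Suppose that $d\ge2$ and that a set of size $k'\ge1$ is shattered. Take $a$ from Lemma B.1 for its elements. Choose $\phi_+$ with label $1$ where $a_j\ge0$ and label $0$ elsewhere on the set, and choose $\phi_-$ with the opposite labels. Then
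$$t\|a\|_1\le(\phi_+-\phi_-)\Big(\sum_ja_jg_j\Big)\le2C(k')^{-1/q}\|a\|_1 .$$
For $d=1$, any three elements of $\mathcal D$ are linearly dependent, so the first inequality shows that $k'\le2$. In all cases there is an integer $1\le k\le Ct^{-q}$ that bounds the size of every shattered set. For large $C_*$ we have $k\le N$.

For a family $\mathcal H$ of partial labellings, let $\operatorname{sh}(\mathcal H)$ be the number of sets it shatters. The empty set counts if and only if $\mathcal H$ is non-empty. Given an index $i$, let $\mathcal H_0$ and $\mathcal H_1$ be the subfamilies that assign it the labels $0$ and $1$. Then
$$\operatorname{sh}(\mathcal H_0)+\operatorname{sh}(\mathcal H_1)\le\operatorname{sh}(\mathcal H).$$
Indeed, a set shattered by either subfamily omits $i$ and is shattered by $\mathcal H$. If both subfamilies shatter it, then $\mathcal H$ also shatters its union with $\{i\}$.

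We extend each partial labelling to a total one. Start with the family of all the labellings defined by $\mathcal F$, and visit the indices in order. At each index, guess the label $y$ for which $\operatorname{sh}(\mathcal H_y)$ is larger, taking $y=0$ in a tie. If the given labelling has label $1-y$ there, output $1-y$, replace $\mathcal H$ by $\mathcal H_{1-y}$, and call the index a correction. Otherwise output $y$ and leave $\mathcal H$ unchanged.

The given labelling stays in $\mathcal H$, and each correction at least halves $\operatorname{sh}(\mathcal H)$. Initially $\operatorname{sh}(\mathcal H)\le(2eN/k)^k$, so there are at most $T=k\log_2(2eN/k)$ corrections. Their positions determine the output. The number of possible outputs is therefore at most
$$\sum_{j\le T}\binom{2N}j\le\Big(\frac{2N}k\Big)^T\Big(1+\frac k{2N}\Big)^{2N}\le\exp\big(3k\log^2(2eN/k)\big).$$
Put $z=N\eta/k$, so that $z\ge cC_*\log^2(e/\eta)$. For large $C_*$,
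$$3\log^2(2eN/k)\le6\log^2(2z)+6\log^2(e/\eta)\le z/10 .$$
Thus there are at most $e^{N\eta/10}$ outputs.

Finally, exchange the $i$th points of the two samples with probability $1/2$, independently for each $i$. This preserves their joint law. If $\mathcal A'$ occurs, some output has only zeros on the first sample and at least $N\eta/2$ ones on the second. For a fixed output, this prescribes at least $N\eta/2$ of the exchanges. Hence $\mathbf P(\mathcal A')\le e^{N\eta/10}2^{-N\eta/2}\le e^{-N\eta/5}$. □

## C Basic facts from harmonic analysis and probability

**The cosine transform.** Let $d\ge2$. The cosine transform maps $\varphi$ to $u\mapsto\int|u^\top v|\varphi(v)\,dv$. It multiplies spherical harmonics of even degree $k$ by a number $\nu_k$ with
$$|\nu_k|=c_d\frac{|\Gamma((k-1)/2)|}{\Gamma((k+d+1)/2)}\asymp(1+k)^{-(d+2)/2};$$
see Groemer (1996, Sec. 3.4) and Bourgain et al. (1989). A smooth even function $F=\sum_kF_k$ is therefore the cosine transform of the even function $\varphi_F=\sum_k\nu_k^{-1}F_k$. The operator $-\Delta$ has eigenvalue $k(k+d-2)\ge k^2$ in degree $k$. For $0<\delta\le1$ we have $(1+k)^{d+2}\le C\delta^{-(d+2)}(1+(\delta k)^{4d})$. Parseval's identity then gives
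$$\|\varphi_F\|_2\le C\delta^{-(d+2)/2}\big(\|F\|_2+\delta^{2d}\|\Delta^dF\|_2\big).\tag{11}$$

**Šidák's inequality.** For centered jointly Gaussian variables $\zeta_i$ and numbers $b_i>0$, one has $\mathbf P(|\zeta_i|\le b_i\text{ for all }i)\ge\prod_i\mathbf P(|\zeta_i|\le b_i)$ (Šidák, 1967). The countable case follows from the finite one by continuity of measure.

**A maximal inequality.** If the $\varepsilon_i$ are independent centered random elements of $\mathcal D$ and the $\omega_i$ are real numbers, then
$$\mathbf E\Big\|\sum_i\omega_i\varepsilon_i\Big\|_\infty^2\le C\sum_i\omega_i^2 .\tag{12}$$
To see this, note that elements of $\mathcal D$ are bounded by $2$ and are $2$-Lipschitz. After symmetrization, the process has sub-Gaussian increments for the metric $2\|\omega\|\,\|v-u\|$, and the entropy integral of the sphere is finite. Dudley's bound then applies; see van der Vaart and Wellner (1996, Secs. 2.2 and 2.3).

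**The two-point bound.** Suppose that two sample laws have squared Hellinger distance at most one, and that their targets are at distance $t$ in a metric. Then every estimator has mean squared error at least $ct^2$ under one of them, with an absolute constant $c$ (Tsybakov, 2009, Sec. 2.2 and Theorem 2.2).
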